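# One-bit matrix completion with large logits: the condition number as a barrier for low-degree estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Efficient estimators for one-bit matrix completion are known to attain the fast rate $rd/n$ over bounded rank-$r$ matrices, but their guarantees contain a power of the condition number $\kappa$ of the logistic loss. This number is exponential in the largest logit. When the goal is to estimate the response probabilities, the factor is statistically unnecessary, since the rank-constrained maximum likelihood estimator avoids it.

We prove that estimators of polylogarithmic degree cannot avoid it. Already for polylogarithmic rank and polylogarithmic logits, they lose a factor $d^{\Omega(1)}$ against maximum likelihood. Moreover, any fast-rate guarantee for them that is polynomial in the rank must contain a factor $\kappa^{\Omega(1)}$. The model is well specified, the sampling is uniform, and the gap persists when every entry is observed.

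## 1 Introduction

This paper studies one-bit matrix completion [DPBW14], a basic example of a rank-constrained generalized linear model with non-quadratic loss [DZC20]. An unknown matrix $X^\natural\in\mathbb R^{d\times d}$ is observed at entries $e_1,e_2,\dots$ through independent binary responses with
$$\mathbb P(y_i=1\mid e_i)=\psi'(X^\natural_{e_i}),\qquad \psi(\theta)=\log(1+e^\theta).$$
We call the list $\Omega$ of sampled entries the *design*. With $p=n/d^2\le1$, we consider both standard sampling schemes:

- *Bernoulli sampling:* each entry is sampled once with probability $p$, independently. The case $p=1$ is logistic PCA.
- *Sampling with replacement:* $n$ entries are drawn independently and uniformly, each with a fresh response.

**Nonconvex formulation and condition number.** The rank-constrained maximum likelihood problem is
$$\begin{array}{ll}\text{minimize}&\mathcal L(X)=\frac1n\sum_i\big[\psi(X_{e_i})-y_iX_{e_i}\big]\\[2pt] \text{subject to}&X\in\mathcal M(r,\xi):=\{X:\operatorname{rank}(X)\le r,\ \|X\|_\infty\le\xi\}.\end{array}\tag{1}$$
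Ding, Zhang and Chen [DZC20] show that the infinity norm constraint gives $\mathcal L$ approximate restricted strong convexity and smoothness (RSC/RSM). The resulting condition number is of order
$$\kappa=\psi''(0)/\psi''(\xi)=\cosh^2(\xi/2)\asymp e^{\xi}.$$
Their averaged projected gradient method (AVPG), given a projection oracle for $\mathcal M(r,\xi)$, reaches error $\mathrm{poly}(\kappa)\,rd\log d/n$. This is nearly optimal for constant $\xi$. However, representing polynomially small probabilities, as in a sparse network, requires $\xi\gtrsim\log d$. Then $\kappa$ is at least a power of $d$.

**Goal and challenges with large logits.** Estimating $X^\natural$ itself requires an exponential dependence on $\xi$ [DPBW14]. For prediction, only the matrix of probabilities $\psi'(X^\natural)$ matters. We therefore measure an estimator $\widehat P$ by its worst-case risk on the given design,
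$$\mathcal R_\Omega(\widehat P)=\sup_{X^\natural\in\mathcal M(r,\xi)}\ \mathbb E\Big[\tfrac1{d^2}\|\widehat P-\psi'(X^\natural)\|_{\rm F}^2\ \Big|\ \Omega\Big].\tag{2}$$
A global minimizer of (1) has risk $O(rd\log(\xi d)/n)$, with no power of $\kappa$. Can a tractable estimator achieve even $\mathrm{poly}(r,\xi,\log d)\,d/n$?

A negative answer cannot come from an adversarial design or from adversarial noise, since neither is present. The difficulty must be encoded in a matrix whose rank and entries are far smaller than the gap to be shown.

**Our results and contributions.** We answer the question negatively for low-degree polynomial estimators.

- *Computationally,* for every fixed $K$, all estimators of degree $(\log d)^K$ have risk at least $d^{c}\cdot d/n$, for some $c>0$ and polylogarithmic $r$ and $\xi$ (Theorem 1). This holds for every sample size $n=d^{1+\Omega(1)}$ up to $d^2$ under Bernoulli sampling.
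- *Statistically,* maximum likelihood has risk $\mathrm{polylog}(d)\,d/n$ on the same class, so the gap is polynomial (Corollary 1). It also follows that a power of $\kappa$ is necessary in low-degree fast rates (Corollary 2).
- *Conceptually,* we identify a mechanism specific to non-quadratic losses. A low-rank background can switch off the Fisher information outside a sparse set of entries, and this set can be shaped to hide a rank-one signal.

**Organization.** Section 1.1 reviews earlier work. Section 2 describes the hard instance and states the lower bound. Section 3 derives its consequences, and Section 4 discusses its limits. The main proofs are in the appendices.

### 1.1 Related work and comparison

**Convex relaxation.** Davenport, Plan, van den Berg and Wootters [DPBW14, Theorem 2] bound the squared Hellinger error by $O(\xi\sqrt{rd/n})$. Cai and Zhou [CZ13] obtain a similar rate with the max norm. Klopp, Lafond, Moulines and Salmon [KLMS15, Theorem 1] obtain the fast rate $O(\kappa rd\log d/n)$ in Kullback–Leibler divergence. Thus these bounds pay either a square root or a factor $\kappa$.

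**Nonconvex methods.** The guarantees for AVPG [DZC20] and for factored gradient descent [CW15] also depend on the smallest curvature of the loss. Appendix D of [DZC20] explains how a large $\kappa$ puts the problem outside the reach of known landscape results.

**Computational lower bounds.** Matrix completion is hard for worst-case observation patterns [HMRW14, CH25]. Baldin and Berthet [BB18] give a barrier for matrix logistic regression that comes from sparsity of the parameter. Luo and Gao [LG24] prove a low-degree lower bound of order $r/d$, up to logarithms, for fully observed $r$-block models. That bound does not exceed the low-rank rate $rd/n$. Closest in spirit is the result of Zhang, Wainwright and Jordan [ZWJ14] for sparse linear regression. Under a complexity assumption, they construct designs on which efficient sparse predictors must pay for the restricted eigenvalue, while exhaustive search does not.

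**Comparison.** To our knowledge, no such gap was known for well-specified one-bit matrix completion under uniform sampling. Our gap exceeds every polynomial in $r$ and $\xi$. We work in the low-degree framework [Hop18, KWB19], in the estimation form of Schramm and Wein [SW22]. The lower bound is unconditional within that class. For general algorithms it is evidence of hardness and not a proof, particularly since general forms of the low-degree conjecture have counterexamples [BHJK25, Mao26].

**Notation.** Entries of a matrix are identified with edges of the complete bipartite graph on rows and columns. An edge set is *even* if all its vertex degrees are even. Cubes $\{\pm1\}^m$ carry the uniform probability measure unless stated otherwise. A kernel $J$ acts by $(Jf)(s)=\mathbb E_{s'}J(s,s')f(s')$, and $\|J\|_{\rm op}$ is its norm on $L^2$. Constants may depend on the fixed parameters $K$ and $\nu$ below, and $d$ is sufficiently large.

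## 2 Construction and guarantees

Fix an integer $K\ge1$ and $\nu\in(0,1/2]$, and let $D=\lfloor(\log d)^K\rfloor$. We assume
$$(\log d)^{7K+4}\le r\le d,\qquad \xi\ge\frac{64\log^2d}{\log r},\qquad d^{1+\nu}\le n\le\begin{cases}d^2&\text{(Bernoulli)},\\ d^{2-\nu}&\text{(with replacement)}.\end{cases}\tag{3}$$

### 2.1 Description of the hard instance

Each row and each column receives a *type* $s=(a,x)$ in $\mathcal T=\{\pm1\}^m\times\{\pm1\}^{2m}$. For $\tau\in(0,1/2)$, define
$$W(s,s')=\prod_{j=1}^m\big(1+(1-\tau)a_ja'_j\big)\prod_{j=1}^{2m}\big(1+\tfrac12x_jx'_j\big).$$
The key ingredient is a very large family of rescalings of $W$.

**Lemma 1.** *For every integer $k\ge1$ there are constants $0<\gamma<\tau<1/2$ with the following property. For all large $m$, there are a set $\mathcal F$ with $|\mathcal F|\ge\exp(m^k)$ and functions $u_F:\mathcal T\to[e^{-m/4},e^{m/4}]$, $F\in\mathcal F$, such that the kernels*
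$$W_{F,\tilde F}(s,s')=W(s,s')\,\frac{u_F(s)\,u_{\tilde F}(s)}{u_F(s')\,u_{\tilde F}(s')}$$
*satisfy*
$$\mathbb E\,W_{F,F}\ge e^{49\gamma m}\quad\text{for all }F,\qquad \|W_{F,\tilde F}\|_{\rm op}\le e^{38\gamma m}\quad\text{for all }F\ne\tilde F.\tag{4}$$

Apply the lemma with $k=K+2$, and set
$$g=\Big\lceil\frac3\gamma\Big\rceil,\quad m=\Big\lfloor\frac{\nu\log d}{20g}\Big\rfloor,\quad L=\Big\lceil\frac{20\log d}{\log r}\Big\rceil,\quad V=\lfloor\sqrt r\rfloor,\quad \Delta=e^{(4-44\gamma)m}.$$

**Construction 1 (hard prior).**

1. **Types.** Draw independent uniform types $s_i$ for the rows and $s'_j$ for the columns.
2. **Layers.** Split the $3m$ coordinates into $L$ groups of size at most $3m/L+1$, and factor $W=\prod_{l=1}^LW_l$ accordingly. In layer $l$, every row and column draws an independent uniform *hash* in $\{1,\dots,V\}$. Its *label* consists of this hash and its type coordinates in group $l$. For each pair of a row label and a column label, toss an independent coin with success probability $q_l=(\Delta/(pd))^{1/L}W_l$.
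3. **Background.** Let $N_{ij}$ count the layers in which the coin for the labels of $i$ and $j$ fails. Set $X^0=-3(\log d)N$ and $\Gamma=\{e:N_e=0\}$.
4. **Spoiled rows.** A row is *spoiled* if it lies on a cycle of length less than $g$ in $\Gamma\cap\Omega$, or contains an entry of $\Gamma$ sampled more than once. Let $\Gamma^\circ$ be the entries of $\Gamma$ in unspoiled rows, and let $G=\Gamma^\circ\cap\Omega$.
5. **Signal.** Draw $F$ uniformly from a set $\mathcal F_0\subseteq\mathcal F$, and draw independent uniform signs $\zeta_i,\zeta'_j$. Set
$$z^F_{ij}=e^{-2m}\frac{u_F(s_i)}{u_F(s'_j)},\qquad X^\natural_{ij}=X^0_{ij}+\zeta_i\zeta'_jz^F_{ij}\,\mathbf 1\{i\text{ is unspoiled}\}.$$

Lemma 4 in Appendix A chooses $\mathcal F_0$ and fixes one outcome of steps 1–3. The estimator may know everything except $F$ and the signs, so the unknown part of $X^\natural$ has rank one.

**The role of the rescalings.** By the first bound in (4), the sampled signal has squared norm of order at least $e^{5\gamma m}$ per row, far above the statistical threshold. By the second bound, and our choice of $\Delta$, the overlap of two different signals is described by an operator of norm at most $e^{-6\gamma m}$. Informally, a spectral method succeeds only after reweighting by the correct $F$, and there are too many candidates to try. The idea of a graph with many sparse, nearly disjoint induced subgraphs comes from Ruzsa–Szemerédi graphs [AMS12]. Lemma 1 provides a weighted analogue with superpolynomially many members.

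**The role of the layers.** Off $\Gamma$, the responses are all zero with high probability. Sparse graphs are known to have logistic representations of rank proportional to their degree [CMST20], but here that rank would exceed the gap. The layers give a much smaller rank while keeping enough independence between edges.

**The role of the spoiled rows.** The signs cancel around cycles and between repeated samples, so these configurations can reveal $F$. Short cycles and repetitions are rare. We remove the signal from them, as in the deletion method of Erdős [Erd59].

### 2.2 Lower bound for low-degree estimators

**Definition 1.** An estimator $\widehat P$ has *degree at most $D$* if each of its entries is a polynomial of degree at most $D$ in the responses. The coefficients may depend arbitrarily on the design.

**Theorem 1.** *There is a constant $c=c(K,\nu)>0$ such that, under (3) and with probability $1-o(1)$ over the design, every estimator $\widehat P$ of degree at most $(\log d)^K$ satisfies*
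$$\mathcal R_\Omega(\widehat P)\ \ge\ d^{\,c}\cdot\frac dn .$$
*The $o(1)$ term is uniform over the parameters in (3).*

**Interpretation of Theorem 1.** Two choices of $r$ are of particular interest. Polylogarithmic rank allows $\xi=O(\log^2d)$. Rank $d^\eta$, for any fixed $\eta>0$, allows $\xi=O(\log d)$. The exponent $c$ is the same in both cases.

The supremum in (2) is taken after the design is drawn, as in fixed-design minimax theory. Our prior uses this freedom only through the set of spoiled rows. When every entry is observed, the design is deterministic and (2) is the ordinary worst-case risk.

| Estimator | Computation | Error in the probabilities |
|---|---|---|
| Nuclear norm constraint [DPBW14] | convex program | $O(\xi\sqrt{rd/n})$ |
| Nuclear norm penalty [KLMS15] | convex program | $O(\kappa\,rd\log d/n)$ |
| AVPG [DZC20] | projection oracle | $\mathrm{poly}(\kappa)\,rd\log d/n$ |
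| Minimizer of (1) (Theorem 2) | global optimization | $O(rd\log(\xi d)/n)$ |
| Any polynomial estimator (Theorem 1) | degree $(\log d)^K$ | at least $d^c\cdot d/n$ under (3) |

*Table 1: Comparison of guarantees. The first three are high-probability bounds in the sampling models of the cited papers.*

## 3 Consequences for one-bit matrix completion

### 3.1 A polynomial gap to maximum likelihood

The following benchmark uses the classical covering argument for maximum likelihood [vdG00]. We prove it in Appendix B so that the upper and lower bounds concern the same risk.

**Theorem 2.** *Let $1\le r\le d$ and $\xi\ge1$, and let $\widehat X$ be a global minimizer of (1). Under either sampling scheme, with probability at least $1-e^{-d}$ over the design,*
$$\mathcal R_\Omega\big(\psi'(\widehat X)\big)\le220\,\frac{rd\log(\xi d)}n .$$

Theorems 1 and 2 together give the gap.

**Corollary 1.** *Let $r=\lceil(\log d)^{7K+4}\rceil$ and $\xi=\log^2d$, and let $n$ satisfy (3). With probability $1-o(1)$ over the design, every estimator of degree at most $(\log d)^K$ has risk at least $d^{c/2}$ times that of maximum likelihood.*

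### 3.2 Necessity of the condition number

**Corollary 2.** *Fix $A\ge1$, a sampling scheme, and sample sizes $n=n(d)$ satisfying (3). Suppose that for all $d,r,\xi$, some estimator of degree at most $(\log d)^K$ satisfies*
$$\mathcal R_\Omega(\widehat P)\le\Phi(\xi)\,(r\log d)^A\,\frac dn$$
*with probability at least $1/2$ over the design. Then $\Phi(\xi)\ge\kappa^{c'}$ for all large $\xi$, where $c'=c'(K,\nu,A)>0$.*

*Proof.* We may assume $c<1$. Take $\eta=c/(4A)$, $d=\lfloor e^{\eta\xi/64}\rfloor$ and $r=\lceil d^\eta\rceil$. For large $\xi$, condition (3) holds and $(r\log d)^A\le d^{c/2}$. Theorem 1 gives $\Phi(\xi)\ge d^{c/2}\ge e^{c'\xi}\ge\kappa^{c'}$. ∎

**Interpretation of Corollary 2.** The guarantees of [KLMS15] and [DZC20] have $\Phi(\xi)=\kappa^{O(1)}$. Low-degree estimators cannot improve this form, even at the cost of arbitrary powers of $r$ and $\log d$. In contrast, maximum likelihood has $\Phi(\xi)=O(\log\log\kappa)$ for large $\xi$.

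### 3.3 General estimators and a testing problem

The construction also shows what an arbitrary algorithm would have to do to beat Theorem 1. Take Bernoulli sampling with $p=1$. Let $\mathbb P$ be the law of $Y=(2y_e-1)_{e\in G}$ under the hard prior, and let $\mathbb Q$ be the uniform law on $\{\pm1\}^G$.

**Corollary 3.** *Under (3), the following statements hold.*

1. *Every polynomial $\phi$ of degree at most $D$ satisfies $|\mathbb E_{\mathbb P}\phi-\mathbb E_{\mathbb Q}\phi|\le o(1)\sqrt{\operatorname{Var}_{\mathbb Q}\phi}$.*
2. *Suppose an estimator of any kind has risk at most $d^{c-1}$, with probability $1-o(1)$ over a Bernoulli design of rate $1/2$. Then, given $\Gamma$ and $G$, one call to it and polynomial additional time distinguish $\mathbb P$ from $\mathbb Q$ with error $o(1)$.*

## 4 Discussion

We have shown that the ill-conditioning of the logistic loss is a barrier for low-degree estimators, although it is almost harmless statistically. We close with one extension and the main limitations.

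- **Other links.** The proof of Theorem 1 uses two properties of the link. The function $2\psi'(z)-1$ is odd and lies between $z/3$ and $z$ on $[0,1]$, and the response probabilities off $\Gamma$ are $O(d^{-3})$. Both hold for the probit link when $3\log d$ in step 3 is replaced by $1+\sqrt{6\log d}$. The argument of Corollary 2 then gives $\Phi(\xi)\ge e^{\Omega(\xi^2)}$.
- **Sharp exponents.** Our constant $c$ is very small and decreases with $K$. We do not determine the optimal power of $\kappa$, and we do not treat constant rank.
- **Averaging over the design.** For $n$ much smaller than $d^2$, we do not know whether the gap persists when $X^\natural$ must be chosen before the design.
- **General algorithms.** We do not prove a lower bound against all polynomial-time algorithms. By Corollary 3, hardness of one testing problem would suffice.

## Appendix A. Proofs and lemmas for Section 2

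We use the following standard facts. See [OD14, Chapters 9 and 10] for (F1) and (F2), and [BLM13] for (F3) and (F4).

- **(F1)** A polynomial $f$ of degree at most $t$ on the cube satisfies $\|f\|_q\le(q-1)^{t/2}\|f\|_2$ for $q\ge2$.
- **(F2)** If the pairs $(a_j,a'_j)$ are independent pairs of uniform signs with correlation $\rho\in[0,1]$, then $\mathbb E f(a)h(a')\le\|f\|_{1+\rho}\|h\|_{1+\rho}$.
- **(F3)** Sets $A,B\subseteq\{\pm1\}^m$ at Hamming distance at least $t$ satisfy $\mathbb P(A)\mathbb P(B)\le e^{-t^2/m}$.
- **(F4)** A $\lambda$-Lipschitz function of a standard Gaussian vector exceeds its mean by $t$ with probability at most $e^{-t^2/(2\lambda^2)}$. Also, $\mathbb P(\chi^2_m>10m)\le e^{-3m}$.
- **(F5)** A nonempty connected even graph has no bridge, so it can be built from a cycle by successively adding *ears*. An ear is a path with new interior vertices whose endpoints, possibly equal, are already present.

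### A.1 Proof of Lemma 1

Set $\tau=(4\cdot10^5k)^{-1}$. We first construct many maps that vary slowly and are pairwise far apart. They are random Fourier features [RR07] of the monomials of degree $k$.

**Lemma 2.** *For large $m$ there is a family $\mathcal F$ of at least $\exp(m^k)$ maps $F:\{\pm1\}^m\to[-1,1]^{2m}$ such that:*

*(a) $\|F(a)\|_2^2=m$ for all $a$;*

*(b) $\|F(a)-F(a')\|_2\le0.02\sqrt m$ whenever $a$ and $a'$ differ in at most $\tau m$ coordinates;*

*(c) $\mathbb P_a\big(\langle F(a),\tilde F(a)\rangle>0.1m\big)\le106e^{-\tau^2m}$ for all distinct $F,\tilde F\in\mathcal F$.*

*Proof.* With independent standard Gaussians $\omega_{i,I}$, put
$$f_i(a)=2\binom mk^{-1/2}\sum_{|I|=k}\omega_{i,I}\prod_{j\in I}a_j,\qquad F(a)=\big(\cos f_i(a),\sin f_i(a)\big)_{i=1}^m .$$
Property (a) always holds. If $a,a'$ differ in at most $\tau m$ coordinates, at most a $k\tau$ fraction of the sets $I$ meet those coordinates. The differences $f_i(a)-f_i(a')$ are then independent centered Gaussians of variance at most $16k\tau=4\cdot10^{-5}$. Since $\|F(a)-F(a')\|_2\le\|f(a)-f(a')\|_2$, (F4) shows that (b) holds with probability at least $1-4^me^{-3m}\ge1/2$.

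For two independent maps, let
$$\theta(a)=\frac1m\langle F(a),\tilde F(a)\rangle=\frac1m\sum_i\cos\big(f_i(a)-\tilde f_i(a)\big),\qquad\bar\theta=\mathbb E_a\theta(a).$$
Each $f_i(a)-\tilde f_i(a)$ has variance $8$, so $\mathbb E\bar\theta=e^{-4}<0.02$. Up to sign, the derivative of $\bar\theta$ in $\omega_{i,I}$ or $\tilde\omega_{i,I}$ is $\frac2m\binom mk^{-1/2}$ times the Fourier coefficient of $\sin(f_i-\tilde f_i)$ at $I$. Bessel's inequality gives $\|\nabla\bar\theta\|_2^2\le8/\big(m\binom mk\big)$. By (F4),
$$\mathbb P(\bar\theta>0.05)\le\exp(-c_km^{k+1})$$
for some $c_k>0$. Conditioning both maps on (b) increases this probability by a factor of at most $4$.

Draw $\lceil\exp(m^k)\rceil$ independent maps conditioned on (b). By a union bound, with positive probability every pair has $\bar\theta\le0.05$. In particular, the maps are then distinct.

For such a pair, Markov's inequality applied to $1+\theta\ge0$ shows that $A=\{\theta\le0.06\}$ has measure at least $1/106$. By (a) and (b), $\theta\le0.1$ within distance $\tau m$ of $A$. Now (F3) gives (c). ∎

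Let $\epsilon>0$ be a sufficiently small constant with $\epsilon^2\le\tau^3/28$. Define
$$\gamma=\epsilon^2/100,\qquad u_F(a,x)=\exp\big(\tfrac\epsilon2\langle x,F(a)\rangle\big).$$
Then $|\log u_F|\le\epsilon m\le m/4$.

**One coordinate.** For $|\alpha|,|\beta|\le\epsilon$, consider the kernel $J_{\alpha,\beta}(x,x')=(1+\frac12xx')e^{\alpha x-\beta x'}$ on $\{\pm1\}$. Its mean is $\cosh\alpha\cosh\beta-\frac12\sinh\alpha\sinh\beta$. As an operator it has determinant $1/2$. Its norm $\sigma$ therefore satisfies
$$\sigma^2+\frac1{4\sigma^2}=\mathbb EJ_{\alpha,\beta}^2=\tfrac54\cosh2\alpha\cosh2\beta-\sinh2\alpha\sinh2\beta,$$
with $\sigma=1$ at the origin. Taylor expansion gives
$$\begin{aligned}\log\mathbb EJ_{\alpha,\beta}&=\tfrac14(\alpha^2+\beta^2)+\tfrac14(\alpha-\beta)^2+O(\epsilon^4),\\ \log\|J_{\alpha,\beta}\|_{\rm op}&=\tfrac13(\alpha^2+\beta^2)+\tfrac43(\alpha-\beta)^2+O(\epsilon^4).\end{aligned}\tag{5}$$

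Write $\bar F=(F+\tilde F)/2$ and $W_0(a,a')=\prod_j(1+(1-\tau)a_ja'_j)$. For fixed $(a,a')$, the kernel $W_{F,\tilde F}$ equals $W_0(a,a')$ times
$$B_{a,a'}=\bigotimes_{j=1}^{2m}J_{\epsilon\bar F_j(a),\,\epsilon\bar F_j(a')}.$$
Below, $(a,a')$ is drawn with density $W_0$. Both marginals are then uniform, and the coordinates disagree independently with probability $\tau/2$.

**Equal maps.** If $F=\tilde F$, then (5) and property (a) give, for every $(a,a')$,
$$\log\mathbb E_{x,x'}B_{a,a'}\ge\tfrac12\epsilon^2m-O(\epsilon^4m)\ge49\gamma m.$$
This proves the first bound in (4).

**Distinct maps.** Call $(a,a')$ *good* if $\theta(a),\theta(a')\le0.1$ and the two points differ in at most $\tau m$ coordinates. Otherwise call it *bad*. Property (c) and Hoeffding's inequality give $\mathbb P(\text{bad})\le2e^{-\tau^2m/2}$ for large $m$.

On a good pair, $\|\bar F(a)\|_2^2$ and $\|\bar F(a')\|_2^2$ are at most $0.55m$, and $\|\bar F(a)-\bar F(a')\|_2^2\le0.0004m$. By (5),
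$$\log\|B_{a,a'}\|_{\rm op}\le\big(0.368+O(\epsilon^2)\big)\epsilon^2m\le37\gamma m.$$
On every pair, (5) and (a) give $\log\|B_{a,a'}\|_{\rm op}\le7\epsilon^2m$.

Let $f,h\in L^2(\mathcal T)$ have unit norm. Put $f_0(a)=\|f(a,\cdot)\|_2$ and $h_0(a')=\|h(a',\cdot)\|_2$, which also have unit norm. Then
$$|\langle f,W_{F,\tilde F}h\rangle|\le e^{37\gamma m}\,\mathbb E[f_0(a)h_0(a')]+e^{7\epsilon^2m}\,\mathbb E[f_0(a)h_0(a')\mathbf 1_{\rm bad}].$$
The first expectation is at most $1$. For the second, let $\lambda=2/(2-\tau)$. By (F2), $\mathbb E[f_0(a)^\lambda h_0(a')^\lambda]\le1$. Hölder's inequality thus bounds the second expectation by $\mathbb P(\text{bad})^{\tau/2}\le2e^{-\tau^3m/4}$. The total is at most $e^{37\gamma m}+2\le e^{38\gamma m}$. ∎

### A.2 Lemmas for the hard instance

Our parameter choices give
$$r^{1/21}\le d^{1/L}\le r^{1/20},\qquad e^{20gm}\le d^\nu\le pd,\qquad\tau^{3m}\ge1/d,$$
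where the last inequality uses $g\ge1/\tau$. Each factor of $W$ lies in $[\tau,2]$, so
$$q_{\min}:=\tau r^{-1/10}\le q_l\le2r^{-\nu/42}\le1.$$
The coins in step 2 are therefore well defined. Also,
$$e^{-5m}\le(z_e^F)^2\le e^{-3m}.\tag{6}$$

The contribution of one layer to $N$ depends on a row only through its label. There are at most $2^{3m/L+1}V\le2r^{0.55}$ labels. Hence
$$\operatorname{rank}(X^\natural)\le2Lr^{0.55}+1\le r,\qquad\|X^\natural\|_\infty\le3L\log d+1\le\xi.$$
Thus the prior is supported on $\mathcal M(r,\xi)$.

Given the types, an entry $e=(i,j)$ belongs to $\Gamma$ with probability exactly
$$q(e)=\frac{\Delta}{pd}W(s_i,s'_j)\le\bar q:=\frac{e^{7m}}{pd}.$$
The design is independent of steps 1–3. Under either scheme, $t$ given distinct entries are all sampled with probability at most $p^t$. A given entry is sampled more than once with probability at most $p^2$.

**Lemma 3.** *Let $H$ have at most $2D$ edges and at most one cycle in each component. Then*
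$$\mathbb P(H\subseteq\Gamma\mid\text{types})\le2\prod_{e\in H}q(e).$$

*Proof.* Orient $H$ so that each vertex is the tail of at most one edge. Let $v\le4D$ be the number of vertices. Fix a layer, and let $b$ be $v$ minus the number of distinct hashes among these vertices. At most $2b$ vertices share their hash with another vertex. Discard the edges with such a tail.

The remaining edges use distinct coins. Indeed, if two of them used the same coin, uniqueness of the hashes of their tails would force each edge to contain both tails. The edges would then coincide. So, given the hashes, all coins of $H$ in this layer succeed with probability at most $q_{\min}^{-2b}\prod_eq_l(e)$.

Revealing the hashes one at a time gives $\mathbb Eq_{\min}^{-2b}\le(1+vq_{\min}^{-2}/V)^v$. The layers are independent given the types. The total excess factor is therefore at most
$$\exp\big(Lv^2q_{\min}^{-2}/V\big)=\exp\big(O((\log d)^{2K+1}r^{-0.3})\big)\le2.\qquad∎$$

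For an edge set $H$, let $\mu(H)$ be the average of $\prod_{e\in H}z_e^F$ over $F\in\mathcal F_0$. Define
$$\Sigma_t=\sum_{\substack{H\subseteq G\text{ even}\\|H|=t}}\mu(H)^2,\qquad\Sigma'=\sum_{e\in\Gamma^\circ}\ \sum_{\substack{H\subseteq G\setminus\{e\},\ |H|\le D\\H\cup\{e\}\text{ even}}}\mu(H\cup\{e\})^2 .$$

**Lemma 4.** *There are an outcome of steps 1–3 and a nonempty set $\mathcal F_0\subseteq\mathcal F$ such that, with probability $1-o(1)$ over the design:*

*(i) $\sum_{e\in\Gamma^\circ}(z_e^F)^2\ge\frac13e^{5\gamma m}d/p$ for every $F\in\mathcal F_0$;*

*(ii) $\Sigma_t\le e^{-4\gamma mt}$ for $1\le t\le2D$;*

*(iii) $\Sigma'\le d/p$.*

*Proof.* Expectations in this proof are over steps 1–3 and the design. Let $\bar\mu,\bar\Sigma_t,\bar\Sigma'$ denote the quantities above with $\mathcal F$ in place of $\mathcal F_0$.

*Step 1: one even graph.* Fix $F\ne\tilde F$ and an even edge set $H$ with $t\le2D$ edges, $v$ vertices and $c_H$ components. We claim that
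$$\mathbb E\Big[\mathbf 1\{H\subseteq\Gamma\cap\Omega\}\prod_{e\in H}z_e^Fz_e^{\tilde F}\Big]\le2\,d^{-v}\,2^{3mc_H}\varrho^{\,t},\qquad\varrho:=e^{-6\gamma m}.\tag{7}$$
If one specified edge need not be sampled, the same bound holds with an additional factor $1/p$.

Take an ear decomposition of each component, and delete the last edge of every ear. The remaining graph has $v$ edges and one cycle per component. For each deleted edge, drop its indicator and bound its weight by $e^{-3m}$, using (6). Apply Lemma 3 and the sampling bound to the remaining edges. This leaves the factor $2d^{-v}$ and, on each remaining edge, the kernel
$$M=e^{-44\gamma m}W_{F,\tilde F},\qquad\|M\|_{\rm op}\le\varrho .$$

Now integrate over the types, treating the ears in reverse order. An ear with $j+1$ edges has become a pendant path with $j$ edges. Integrating its new vertices applies $j$ alternating factors $M$ and $M^*$ to the constant function $1$. Since $\|f\|_\infty\le|\mathcal T|^{1/2}\|f\|_2$, the result is at most $2^{3m/2}\varrho^j$. Together with its deleted edge, the ear contributes at most
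$$e^{-3m}2^{3m/2}\varrho^j\le\varrho^{j+1}.$$
An initial cycle of length $\ell$ contributes $\operatorname{tr}\big((MM^*)^{\ell/2}\big)\le2^{3m}\varrho^\ell$. This proves (7). Dropping one sampling requirement loses at most one factor $p$, which proves the variant.

*Step 2: summing over graphs.* We have $\bar\mu(H)^2=\mathbb E_{F,\tilde F}\prod_ez_e^Fz_e^{\tilde F}$, with $F,\tilde F$ independent and uniform in $\mathcal F$. Since $k=K+2$, the event $F=\tilde F$ contributes at most $\exp(-m^k)d^{2t}\le d^{-t}$ to the sum over all sets of $t\le2D$ edges.

There are at most $t^{2t}$ bipartite shapes with $t$ edges and no isolated vertex. A shape with $v$ vertices has at most $d^v$ placements. Every component of an even subgraph of $G$ has at least $g$ edges, so only shapes with $2^{3mc_H}\le e^{\gamma mt}$ contribute to $\bar\Sigma_t$. By (7),
$$\mathbb E\bar\Sigma_t\le3\big(t^2e^{-5\gamma m}\big)^t.$$
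In $\bar\Sigma'$, only the component containing $e$ can have fewer than $g$ edges, and there are $t$ choices of the marked edge. Since $D^2e^{-\gamma m}\to0$, we obtain
$$\mathbb E\sum_{t=1}^{2D}e^{4\gamma mt}\bar\Sigma_t=o(1),\qquad\mathbb E\bar\Sigma'\le\frac{2^{3m}}p\sum_{t=1}^{D+1}3t\big(t^2e^{-5\gamma m}\big)^t=o(d/p).\tag{8}$$

*Step 3: spoiled rows.* A cycle of length $\ell<g$ has at most $d^\ell$ placements. Its rows contain at most $g^2$ entries whose column is also on the cycle. Each of the at most $gd$ other entries in those rows forms a pendant edge. By Lemma 3, the expected number of entries of $\Gamma$ in rows spoiled by cycles is at most
$$\sum_{\ell<g}2(dp\bar q)^\ell\,(g^2+gd\bar q)\le4g^3e^{7mg}/p=o(d/p).$$
Repetitions occur only under sampling with replacement, where $p\le d^{-\nu}$. They contribute at most
$$d^2p^2\bar q\,(1+2d\bar q)\le3de^{14m}=o(d/p).$$
Together with (8), this shows that
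$$Z:=\sum_{t=1}^{2D}e^{4\gamma mt}\bar\Sigma_t+\frac pd\big(\bar\Sigma'+|\Gamma\setminus\Gamma^\circ|\big)$$
has expectation $o(1)$.

*Step 4: signal strength.* Let $\mathcal E_F=\sum_{e\in\Gamma}(z_e^F)^2$. By (4),
$$\mathbb E\mathcal E_F=\frac dp\,e^{-44\gamma m}\,\mathbb EW_{F,F}\ge\frac dp\,e^{5\gamma m}.$$
By Lemma 3, pairs of vertex-disjoint edges contribute at most $2(\mathbb E\mathcal E_F)^2$ to $\mathbb E\mathcal E_F^2$. The other pairs contribute at most $d^2\bar q+4d^3\bar q^2=o(d^2/p^2)$. The Paley–Zygmund inequality gives
$$\mathbb P\big(\mathcal E_F\ge\tfrac12e^{5\gamma m}d/p\big)\ge1/9.$$
Let $\mathcal F_0$ be the set of $F$ for which this event holds. Then $|\mathcal F_0|\ge|\mathcal F|/18$ with probability at least $1/18$, and this does not involve the design.

*Step 5: fixing the outcome.* Choose an outcome of steps 1–3 of the construction with $|\mathcal F_0|\ge|\mathcal F|/18$ and $\mathbb E_\Omega Z\le18\,\mathbb EZ=o(1)$. With probability $1-o(1)$ over the design, $Z\le18^{-2}$. Since $0\le\mu\le18\bar\mu$, this gives (ii) and (iii). Removing the spoiled rows lowers each $\mathcal E_F$ by at most $|\Gamma\setminus\Gamma^\circ|\le d/p$, which gives (i). ∎

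### A.3 Proof of Theorem 1

Fix a design satisfying Lemma 4. The worst-case risk is at least the average risk under the prior, so it suffices to bound the latter.

**Reduction to $G$.** Given $X^\natural$, each response off $\Gamma$ equals $1$ with probability at most $3d^{-3}$. These responses are therefore all zero with probability at least $1-3/d\ge1/2$, independently of the other responses. The responses on $\Gamma\setminus\Gamma^\circ$ are fair coins independent of everything else, and we may fix them at their most favorable values.

At the cost of a factor $2$, we may thus assume that $\phi_e=2\widehat P_e-1$ is a multilinear polynomial of degree at most $D$ in $Y=(2y_{e'}-1)_{e'\in G}$. For $e=(i,j)\in\Gamma^\circ$, its target is
$$S_e=2\psi'(X_e^\natural)-1=\zeta_i\zeta'_j\tanh(z_e^F/2),\qquad z_e^F/3\le|S_e|\le z_e^F.$$
Write $Y_H=\prod_{e\in H}Y_e$ and $S_H=\prod_{e\in H}S_e$. Then $\mathbb EY_H=\mathbb ES_H$. Averaging over the signs shows that this vanishes unless $H$ is even, in which case it lies in $[0,\mu(H)]$.

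**Comparison of norms.** We show that the monomials $Y_H$ are nearly orthonormal under the prior. The use of almost orthonormal bases for low-degree estimation bounds is due to [CGGV25]. Here the property follows from hypercontractivity.

Let $\mathbb Q$ be uniform on $\{\pm1\}^G$, and take all norms under $\mathbb Q$. The density of $Y$ with respect to $\mathbb Q$ has degree-$t$ part $R_t=\sum_{|H|=t}(\mathbb EY_H)Y_H$. By Lemma 4(ii),
$$\|R_t\|_2\le e^{-2\gamma mt}\qquad(1\le t\le2D).\tag{9}$$
If $\phi$ has degree at most $D$, then Hölder's inequality and (F1) give
$$|\mathbb E_{\mathbb Q}[\phi^2R_t]|\le\|R_t\|_{2D+1}\,\|\phi\|_{2+1/D}^2\le3\big(\sqrt{2D}\,e^{-2\gamma m}\big)^t\|\phi\|_2^2 .$$
Since $\phi^2$ has degree at most $2D$, summing over $1\le t\le2D$ yields
$$\mathbb E\phi(Y)^2\ge\tfrac12\|\phi\|_2^2.\tag{10}$$

**Correlation with the signal.** Let $C_e=\sum_{H\subseteq G,\,|H|\le D}(\mathbb E[S_eS_H])^2$. Expanding $\phi_e$ in monomials gives $\mathbb E[\phi_eS_e]\le\|\phi_e\|_2\sqrt{C_e}$. With (10),
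$$\mathbb E(\phi_e-S_e)^2\ge\mathbb ES_e^2+\tfrac12\|\phi_e\|_2^2-2\|\phi_e\|_2\sqrt{C_e}\ge\mathbb ES_e^2-2C_e .$$
The terms of $C_e$ are of two kinds.

- If $e\in H$, then $\mathbb E[S_eS_H]$ vanishes unless $H\setminus\{e\}$ is even, and it lies in $[0,e^{-3m}\mu(H\setminus\{e\})]$. By Lemma 4(ii), these terms contribute at most $2e^{-6m}$ to $C_e$. This is at most $\frac14\mathbb ES_e^2$, because $S_e^2\ge e^{-5m}/9$.
- If $e\notin H$, then $\mathbb E[S_eS_H]$ vanishes unless $H\cup\{e\}$ is even, and it lies in $[0,\mu(H\cup\{e\})]$. Summed over $e\in\Gamma^\circ$, these terms contribute at most $\Sigma'\le d/p$.

Using Lemma 4(i), we conclude that
$$\sum_{e\in\Gamma^\circ}\mathbb E(\phi_e-S_e)^2\ge\frac12\sum_{e\in\Gamma^\circ}\mathbb ES_e^2-\frac{2d}p\ge\Big(\frac{e^{5\gamma m}}{54}-2\Big)\frac dp .$$
The risk is at least $1/(8d^2)$ times this quantity, and hence at least $e^{4\gamma m}d/n$. The theorem follows with $c=\gamma\nu/(10g)$, since $d^c\le e^{4\gamma m}$. ∎

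## Appendix B. Proofs for Section 3

### B.1 Proof of Theorem 2

Write $X\in\mathcal M(r,\xi)$ as $AB^\top$, where $A$ has $r$ orthonormal columns. The entries of $A$ and $B$ are bounded by $1$ and $\xi\sqrt d$, respectively. Round them toward zero to multiples of $1/(2\xi d^4)$. This produces a set $\mathcal N$ that approximates $\mathcal M(r,\xi)$ entrywise within $d^{-2}$, with
$$\log|\mathcal N|\le\Lambda:=20rd\log(\xi d).$$

Let $\rho(X,X')=\|\psi'(X)-\psi'(X')\|_{\rm F}^2$. Let $\rho_\Omega$ be the same sum over the sampled entries, counted with multiplicity, and let $\ell=-n\mathcal L$ be the log-likelihood. There are at most $d^2$ samples. Replacing one matrix by its approximation therefore changes $\rho$ and $\rho_\Omega$ by at most $1/2$, and changes $\ell$ by at most $1$.

Since $e^{-w}\le1-w/2$ on $[0,1]$, both sampling schemes give $\mathbb Ee^{-\rho_\Omega}\le e^{-p\rho/2}$ for a fixed pair. Apply Markov's inequality and a union bound over $\mathcal N^2$. With probability at least $1-e^{-\Lambda}$,
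$$p\,\rho(X,X')\le2\rho_\Omega(X,X')+6\Lambda+3\qquad\text{for all }X,X'\in\mathcal M(r,\xi).\tag{11}$$

Fix such a design and any $X^\natural\in\mathcal M(r,\xi)$. The Hellinger affinity of two Bernoulli laws with means $w,w'$ is at most $\sqrt{1-(w-w')^2}$. Hence, for each fixed $X$,
$$\mathbb E\exp\Big(\tfrac12\big[\ell(X)-\ell(X^\natural)+\rho_\Omega(X,X^\natural)\big]\Big)\le1.$$
By Jensen's inequality, the expected maximum of the bracket over $X\in\mathcal N$ is at most $2\Lambda$. Since $\ell(\widehat X)\ge\ell(X^\natural)$, we get $\mathbb E\rho_\Omega(\widehat X,X^\natural)\le2\Lambda+2$. Now (11) gives $p\,\mathbb E\rho(\widehat X,X^\natural)\le10\Lambda+7\le11\Lambda$. Dividing by $n=pd^2$ completes the proof. ∎

### B.2 Proof of Corollary 3

The first statement follows from (9) and the Cauchy–Schwarz inequality.

For the second, complete $Y$ to a full response matrix by placing fresh fair coins on $\Gamma\setminus G$ and zeros off $\Gamma$. Under $\mathbb P$, this agrees with the true model up to total variation $3/d$. Run the estimator on a Bernoulli design $\Omega'$ of rate $1/2$. Let $U=G\setminus\Omega'$, and let $\hat s$, $s$ and $w$ be the restrictions to $U$ of $2\widehat P-1$, $S$ and $Y$. Declare $\mathbb P$ if
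$$\langle\hat s,w\rangle>\|\hat s\|_2\log d .$$

Under $\mathbb Q$, given $\Omega'$, the vector $w$ is uniform and independent of $\hat s$. By Chebyshev's inequality, the error probability is at most $1/\log^2d$.

Under $\mathbb P$, Lemma 4(i) gives $\sum_{e\in G}S_e^2\ge de^{5\gamma m}/27$. Since $|S_e|\le1$, the set $U$ carries at least a third of this sum with probability $1-o(1)$. The risk assumption bounds the expected squared error of $2\widehat P-1$ by $4d^{1+c}\le4de^{4\gamma m}$. Thus $\|\hat s-s\|_2=o(\|s\|_2)$ with probability $1-o(1)$.

On these events, condition on $X^\natural$, $\Omega'$ and the estimator's output. The statistic $\langle\hat s,w\rangle$ has mean $\langle\hat s,s\rangle\ge\frac12\|\hat s\|_2\|s\|_2$ and variance at most $\|\hat s\|_2^2$. Since $\|s\|_2\ge\sqrt d$, Chebyshev's inequality shows that the test declares $\mathbb P$ with probability $1-o(1)$. ∎

## References

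[AMS12] N. Alon, A. Moitra and B. Sudakov. Nearly complete graphs decomposable into large induced matchings and their applications. *STOC*, 2012.

[BB18] N. Baldin and Q. Berthet. Optimal link prediction with matrix logistic regression. arXiv:1803.07054.

[BHJK25] R.-D. Buhai, J.-T. Hsieh, A. Jain and P. Kothari. The quasi-polynomial low-degree conjecture is false. 2025.

[BLM13] S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[CGGV25] A. Carpentier, S. M. Giancola, C. Giraud and N. Verzelen. Low-degree lower bounds via almost orthonormal bases. arXiv:2509.09353.

[CH25] D. Chawin and I. Haviv. New hardness results for low-rank matrix completion. arXiv:2506.18440.

[CMST20] S. Chanpuriya, C. Musco, K. Sotiropoulos and C. Tsourakakis. Node embeddings and exact low-rank representations of complex networks. *NeurIPS*, 2020.

[CW15] Y. Chen and M. Wainwright. Fast low-rank estimation by projected gradient descent: general statistical and algorithmic guarantees. arXiv:1509.03025.

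[CZ13] T. Cai and W.-X. Zhou. A max-norm constrained minimization approach to 1-bit matrix completion. arXiv:1309.6013.

[DPBW14] M. Davenport, Y. Plan, E. van den Berg and M. Wootters. 1-bit matrix completion. *Information and Inference*, 2014. arXiv:1209.3672.

[DZC20] L. Ding, Y. Zhang and Y. Chen. Low-rank matrix recovery with non-quadratic loss: projected gradient method and regularity projection oracle. arXiv:2008.13777.

[Erd59] P. Erdős. Graph theory and probability. *Canadian Journal of Mathematics*, 1959.

[HMRW14] M. Hardt, R. Meka, P. Raghavendra and B. Weitz. Computational limits for matrix completion. *COLT*, 2014.

[Hop18] S. Hopkins. *Statistical Inference and the Sum of Squares Method*. PhD thesis, Cornell University, 2018.

[KLMS15] O. Klopp, J. Lafond, É. Moulines and J. Salmon. Adaptive multinomial matrix completion. *Electronic Journal of Statistics*, 2015. arXiv:1408.6218.

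[KWB19] D. Kunisky, A. Wein and A. Bandeira. Notes on computational hardness of hypothesis testing: predictions using the low-degree likelihood ratio. 2019.

[LG24] Y. Luo and C. Gao. Computational lower bounds for graphon estimation via low-degree polynomials. *Annals of Statistics*, 2024. arXiv:2308.15728.

[Mao26] S. Mao. The polynomial-time low-degree conjecture is false. arXiv:2607.20318.

[OD14] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[RR07] A. Rahimi and B. Recht. Random features for large-scale kernel machines. *NIPS*, 2007.

[SW22] T. Schramm and A. Wein. Computational barriers to estimation from low-degree polynomials. *Annals of Statistics*, 2022.

[vdG00] S. van de Geer. *Empirical Processes in M-Estimation*. Cambridge University Press, 2000.

[ZWJ14] Y. Zhang, M. Wainwright and M. Jordan. Lower bounds on the performance of polynomial-time algorithms for sparse linear regression. *COLT*, 2014.
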